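# On the Role of the Dimension in Ricceri's Minimax Inequality

Claude

*Autonomous unpublished manuscript*

Let $\Omega\subset\mathbb R^N$ be a smooth bounded domain and $f$ a bounded, positive, continuous, non-decreasing function. We study Ricceri's strict minimax inequality for the Dirichlet problem $-\Delta u=\lambda f(u)$.

If $N\le2$, the inequality holds on an open dense set of such $f$ in the uniform topology, and for Baire typical $f$ and $\lambda$ the problem has $2^{\aleph_0}$ solutions.

If $N\ge3$ and the torsion function of $\Omega$ is a Morse function (for instance, if $\Omega$ is convex), there is $K>1$ such that $\sup f\le K\inf f$ excludes the inequality and gives uniqueness for every $\lambda>0$, however steep $f$ is. For balls the best $K$ is $N/2$, and no domain admits a larger one. On a typical domain with $N\geq3$, the typical $f$ has finitely many solutions for an open dense set of $\lambda$.

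*Keywords:* Minimax inequality; Dirichlet problem; Uniqueness; Baire category; Hardy inequality

*AMS Subject Classifications:* 49J35, 35J61, 35A02, 35B30

## 1. INTRODUCTION

In all that follows, $\Omega\subset\mathbb R^N$ is a bounded connected open set with $C^\infty$ boundary. We denote by $\mathcal P$ the set of bounded, continuous, non-decreasing functions $f:\mathbb R\to\,]0,+\infty[$ which are constant on $]-\infty,0]$. With the uniform distance, $\mathcal P$ is a separable Baire space. A property is *typical* if it holds on a residual set. For $f\in\mathcal P$, consider the problem

$$-\Delta u=f(u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{$P_f$}$$

and put, for $u\in X=H^1_0(\Omega)$,

$$\Phi(u)=\frac12\int_\Omega|\nabla u|^2,\qquad \Psi(u)=-\int_\Omega F(u),\qquad F(t)=\int_0^tf.$$

For $\lambda>0$, the critical points of $\Phi+\lambda\Psi$ are the weak solutions of $(P_{\lambda f})$.

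Ricceri [14, 15] proved that $(P_{\lambda f})$ has three solutions for all $\lambda$ in an open interval, as soon as some continuous concave $h:[0,+\infty[\,\to\mathbb R$ satisfies

$$\sup_{\lambda\ge0}\inf_{u\in X}\big(\Phi(u)+\lambda\Psi(u)+h(\lambda)\big)<\inf_{u\in X}\sup_{\lambda\ge0}\big(\Phi(u)+\lambda\Psi(u)+h(\lambda)\big).\tag{1}$$

Answering a question of Ricceri, Cordaro [6, Theorem 1] showed that if the two sides of (1) are equal for every linear $h$, then they are equal for every concave $h$. His theorem applies to all non-constant sequentially weakly lower semicontinuous $\Phi,\Psi$ on a separable reflexive space, with $\Phi+\lambda\Psi$ coercive for $\lambda\ge0$. So, for a given $f$, either a linear $h$ satisfies (1) or no concave $h$ does.

We ask whether the second alternative can be robust. The inequality makes no use of derivatives of $f$, so the natural perturbations are the uniformly small ones. They can create arbitrarily steep steps, and these destroy the usual sufficient conditions for uniqueness, such as a small Lipschitz constant or the monotonicity of $f(t)/t$ [5]. One might therefore expect (1) to hold for the typical $f$ on every domain. We prove that this is true exactly when $N\le2$.

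Let $\tau$ be the torsion function, that is, $-\Delta\tau=1$ in $\Omega$ and $\tau=0$ on $\partial\Omega$. A function is *Morse* if its Hessian is invertible at each critical point. The function $\tau$ is Morse if $\Omega$ is convex [10, 11], and also for the typical domain (Lemma 7). Typical domains are the sets $e(\Omega)$ with $e$ typical in the Baire space of smooth embeddings $\overline\Omega\to\mathbb R^N$, endowed with the $C^\infty$ topology.

**Theorem 1**

(i) *For every $\Omega$ and every $K>\max\{1,N/2\}$, there is $f\in\mathcal P$ with $\sup f\le K\inf f$ for which (1) holds with a linear $h$.*

(ii) *Let $N\ge3$ and let $\tau$ be Morse. Then there is $K>1$, depending only on $\Omega$, with the following property. If $f\in\mathcal P$ and $\sup f\le K\inf f$, then $(P_{\lambda f})$ has exactly one solution for every $\lambda>0$, and the two sides of (1) are equal for every concave $h$.*

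(iii) *If $N\ge3$ and $\Omega$ is a ball, (ii) holds with $K=N/2$.*

**Theorem 2**

(i) *Let $N\le2$ and let $\Omega$ be arbitrary. Then (1) holds, with a linear $h$, for all $f$ in an open dense subset of $\mathcal P$. Moreover, the typical $f\in\mathcal P$ has these two properties:*

- *for a dense set of $\lambda>0$, the functional $\Phi+\lambda\Psi$ has at least two absolute minima;*
- *for the typical $\lambda>0$, $(P_{\lambda f})$ has $2^{\aleph_0}$ solutions, and infinitely many of them are local minima of $\Phi+\lambda\Psi$.*

(ii) *Let $N\ge3$. On the typical domain, (1) fails for every concave $h$ on a non-empty open subset of $\mathcal P$, and the number of solutions of $(P_f)$ is finite and locally constant on an open dense subset of $\mathcal P$. For the typical $f$, $(P_{\lambda f})$ has finitely many solutions for all $\lambda$ in an open dense subset of $]0,+\infty[$.*

Theorems 1(ii) and 2(ii) rest on an implicit function theorem for perturbations which are small only in the uniform norm. A solution $u_0$ of $(P_{f_0})$, with $f_0$ smooth, is *non-degenerate* if $\Delta+f_0'(u_0)$ is injective on $X$.

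**Theorem 3** *Let $N\ge3$, let $f_0\in\mathcal P$ be smooth, and let $u_0$ be a non-degenerate Morse solution of $(P_{f_0})$. For every small $\eta>0$ and every $f\in\mathcal P$ close enough to $f_0$, problem $(P_f)$ has exactly one solution with $\|u-u_0\|_{C^1}\le\eta$.*

*If all solutions of $(P_{f_0})$ are non-degenerate and Morse, they are finite in number, and $(P_f)$ has the same number of solutions for every $f\in\mathcal P$ close to $f_0$.*

The classical generic finiteness theorems [8, 16] concern differentiable nonlinearities and give stability under $C^1$ perturbations. Under uniform perturbations, degree theory preserves solutions but does not bound their number. Theorem 2(i) shows that for $N\le2$ no such bound exists.

The closest earlier work known to us concerns the single equation $\Delta u=-\chi_{\{u>0\}}$. Monneau and Weiss [12] showed that its cross-shaped singularities in the plane are unstable. Andersson, Shahgholian and Weiss [2] found stable singularities in $\mathbb R^3$, and showed that the quadratic part of a solution grows without bound at a singular point; see also [3]. We take from [2] the idea of following this quadratic part from scale to scale. The new point is Lemma 4, which bounds its *smallest* eigenvalue from below, at maxima and saddles alike, independently of the steepness of the nonlinearity. Our proofs use the monotonicity of $f$ in an essential way, and we claim nothing without it.

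## 2. PRELIMINARY LEMMAS

Let $G$ be the inverse of $-\Delta$ with Dirichlet conditions, and put $T_fu=G(f(u))$. The map $T_f$ is order preserving, and $|T_fu-T_gu|\le\|f-g\|_\infty\tau$. Every solution of $(P_f)$ satisfies

$$(\inf f)\,\tau\le u\le(\sup f)\,\tau.\tag{2}$$

Solutions with uniformly bounded right-hand sides are bounded in $W^{2,p}(\Omega)$ for every $p<+\infty$, hence precompact in $C^1(\overline\Omega)$. If the primitives of uniformly bounded nonlinearities converge pointwise, limits of absolute minima are absolute minima of the limit functional. We refer to these facts as *compactness*.

Let $M_\lambda$ be the set of absolute minima of $\Phi+\lambda\Psi$, and $M=\bigcup_{\lambda\ge0}M_\lambda$. We say that $f$ *omits* the number $s>0$ if no $u\in M$ has $\max u=s$. By (2) and compactness, the functions which omit a given $s$ form an open subset of $\mathcal P$.

**Lemma 1** *Let $f\in\mathcal P$.*

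(a) *If $f$ omits some $s>0$, then (1) holds with a linear $h$.*

(b) *If $f$ omits every positive rational, then $M_\lambda$ has at least two points for a dense set of $\lambda>0$.*

(c) *If $(P_{\lambda f})$ has only one solution for every $\lambda>0$, the two sides of (1) are equal for every concave $h$.*

**Proof** Put $I_\lambda=\Phi+\lambda\Psi$. Let $u\in M_\lambda$ and $v\in M_\mu$ with $\lambda\le\mu$, and let $w=\max\{u,v\}$. Then

$$I_\lambda(\min\{u,v\})+I_\mu(w)=I_\lambda(u)+I_\mu(v)-(\mu-\lambda)\int_\Omega(F(w)-F(v)).$$

Hence $w\in M_\mu$, and $-\Delta(w-u)=\mu f(w)-\lambda f(u)\ge0$. By the strong maximum principle, either $u<v$ in $\Omega$, or $v\le u$ and $\lambda=\mu$. In particular, $M$ is totally ordered.

(a) Split $M$ into $M^-=\{\max u<s\}$ and $M^+=\{\max u>s\}$. Both sets are non-empty and closed. The first is compact, and $-\Psi\ge\lambda(\inf f)^2\int\tau$ on $M_\lambda$. So $-\Psi$ attains its maximum on $M^-$ and its minimum on $M^+$. Since $M$ is totally ordered, the maximum is smaller than the minimum. Choose $\rho>0$ strictly between them, and let $h(\lambda)=\rho\lambda$.

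The right-hand side of (1) is the minimum of $\Phi$ on $\{\Psi+\rho\le0\}$, attained at some $u\neq0$. The supremum on the left is attained at some $\lambda$, because the function to be maximized is upper semicontinuous and tends to $-\infty$. If the two sides were equal, we would have

$$\Phi(u)=\inf_X\big(\Phi+\lambda(\Psi+\rho)\big)\le\Phi(u)+\lambda(\Psi(u)+\rho)\le\Phi(u).$$

Then $u\in M_\lambda$, so $\lambda>0$ and $-\Psi(u)=\rho$. This contradicts the choice of $\rho$.

(b) Let $0<a<b$, $u\in M_a$ and $v\in M_b$. Choose a rational $s$ with $\max u<s<\max v$. The sets of $\lambda\in[a,b]$ for which $M_\lambda$ meets $M^-$, respectively $M^+$, are closed, non-empty and cover $[a,b]$. So they intersect.

(c) The unique solution $u_\lambda\in M_\lambda$ depends continuously on $\lambda$, and $-\Psi(u_\lambda)$ takes every value $\rho>0$. For the corresponding $\lambda$, the pair $(u_\lambda,\lambda)$ is a saddle point for the linear function $h$ of slope $\rho$. For $\rho\le0$, the pair $(0,0)$ is a saddle point. The conclusion follows from Cordaro's theorem. ∎

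From now on, $\vartheta(t)=\min\{1,t^+\}$.

**Lemma 2** *Let $f\in\mathcal P$, $s>0$ and $\beta>0$, with $1+\beta/f(s)>N/2$. Then $f_n(t)=f(t)+\beta\vartheta(n(t-s))$ omits $s$ for all large $n$.*

**Proof** Otherwise, along a subsequence, there are absolute minima $u_n$, relative to $f_n$ and to some $\lambda_n$, with $\max u_n=s$. They solve $(P_{\lambda_nf})$. By (2) and compactness, we may assume that $\lambda_n\to\lambda>0$ and $u_n\to u$. The limit solves $(P_{\lambda f})$, has $\max u=u(x_0)=s$, and minimizes

$$v\mapsto\Phi(v)-\lambda\int_\Omega F(v)-\lambda\beta\int_\Omega(v-s)^+ .$$

Since $F$ is convex, comparison with $u+w$ gives

$$\Phi(w)\ge\lambda\beta\int_\Omega(u+w-s)^+\qquad\text{for all }w\in X.$$

As $\Delta u\ge-\lambda f(s)$, the mean of $u$ on $\partial B_r(x_0)$ is at least $s-\lambda f(s)r^2/(2N)$ for small $r$. Let $\omega$ be a radial Lipschitz function with compact support in $\mathbb R^N$. Take $w(x)=\lambda f(s)\rho^2\omega((x-x_0)/\rho)$ with $\rho$ small, and apply Jensen's inequality on spheres. We obtain

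$$\frac12\int_{\mathbb R^N}|\nabla\omega|^2\ge\frac\beta{f(s)}\int_{\mathbb R^N}\Big(\omega-\frac{|x|^2}{2N}\Big)^+.\tag{3}$$

If $N\le2$, there are such $\omega$ equal to $1$ on $B_1$ with arbitrarily small Dirichlet integral, which contradicts (3).

If $N\ge3$, consider the following function, which is the stationary pulse of [12] up to constants:

$$\omega_0=\frac1{2N}+\frac{N-2}{4N}(1-|x|^2)\ \text{ in }B_1,\qquad\omega_0=\frac{|x|^{2-N}}{2N}\ \text{ outside }B_1.$$

It satisfies $-\Delta\omega_0=\frac{N-2}2\chi_{B_1}$, and

$$\frac12\int|\nabla\omega_0|^2=\frac{(N-2)|B_1|}{4(N+2)},\qquad\int\Big(\omega_0-\frac{|x|^2}{2N}\Big)^+=\frac{|B_1|}{2(N+2)}.$$

Take $\omega=(\omega_0-\delta)^+$ in (3) and let $\delta\to0$. We get $\beta/f(s)\le(N-2)/2$, against the hypothesis. ∎

A *trap* for $f$ is an order interval $[v,w]$, where $v\le w$ are continuous on $\overline\Omega$, vanish on $\partial\Omega$, and satisfy, for some $\delta>0$,

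$$T_fv\ge v+\delta\tau,\qquad T_fw\le w-\delta\tau .\tag{4}$$

It remains a trap for every $g$ with $\|g-f\|_\infty<\delta$. An example is $[0,(1+\sup f)\tau]$.

Every trap contains a solution of $(P_f)$ which is a local minimum of $\Phi+\Psi$. Indeed, $\tilde v=T_fv-\delta\tau\ge v$ and $\tilde w=T_fw+\delta\tau\le w$ are an ordered subsolution and supersolution. So a minimum $u$ of $\Phi+\Psi$ on $[\tilde v,\tilde w]\cap X$ solves $(P_f)$ [17, Theorem I.2.4]. From $u=T_fu$ we get $\tilde v+\delta\tau\le u\le\tilde w-\delta\tau$. By Hopf's lemma, $u$ is a local minimum in $C^1_0(\overline\Omega)$, hence in $X$ by [4].

**Lemma 3** *Let $N\le2$, let $[v,w]$ be a trap for $f$, and let $\varepsilon>0$. Then there is $g\in\mathcal P$ with $\|g-f\|_\infty<\varepsilon$ having two disjoint traps contained in $[v,w]$.*

**Proof** After a small change of $f$, we may assume that $f$ is smooth. We may also assume that $\varepsilon<\min\{\delta,\inf f\}$, with $\delta$ as in (4). Let $u\in[v,w]$ be a solution, and $s=\max u=u(x_0)$. Then $u\le w-\delta\tau$, and $s-u\le C\rho^2$ on $B_\rho(x_0)$.

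Put $z=G(\chi_{B_\rho(x_0)})$. For small $\rho$ we have, on $B_\rho(x_0)$, $z\ge c\rho$ if $N=1$ and $z\ge c\rho^2\log(1/\rho)$ if $N=2$. So we can fix $\rho$ and $\gamma>0$ such that

$$\hat u:=u+\frac\varepsilon4z\ge s+\gamma\quad\text{on }B_\rho(x_0).$$

Since $z\le\tau$, we have $\hat u\le w$. By Hopf's lemma, there is $\eta\in\,]0,\varepsilon/2[$ with $\frac\varepsilon4z\ge2\eta\tau$. Define

$$g(t)=f(t)-\eta+\frac\varepsilon2\,\vartheta\Big(\frac{t-s}\gamma\Big).$$

Then $\|g-f\|_\infty\le\varepsilon/2$, and

$$T_gu=u-\eta\tau,\qquad T_g\hat u\ge u-\eta\tau+\frac\varepsilon2z\ge\hat u+\eta\tau .$$

Thus $[v,u]$ and $[\hat u,w]$ are traps for $g$. They are disjoint because $\hat u(x_0)>u(x_0)$. ∎

In the next two lemmas, $c$ and $C$ denote positive constants depending only on $N$.

**Lemma 4** *Let $N\ge3$. There is $\varepsilon_0=\varepsilon_0(N)>0$ with the following property. Let $g$ be continuous and non-decreasing, and let $u\in W^{2,2N}(B_1)$ solve $-\Delta u=g(u)$. Assume that, for some $\varepsilon\in\,]0,\varepsilon_0]$,*

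$$\nabla u(0)=0,\qquad\operatorname*{osc}_{B_1}g(u)\le\varepsilon,\qquad|\nabla u(x)-A_0x|\le\varepsilon\ \text{ in }B_1,$$

*where $A_0$ is symmetric and all its eigenvalues have modulus at least $1$. Then, for each $r\in\,]0,1/8]$, there is a symmetric matrix $A(r)$, all of whose eigenvalues have modulus at least $1/2$, such that*

$$|\nabla u(x)-A(r)x|\le C\varepsilon r\qquad\text{for }|x|\le4r.\tag{5}$$

**Proof** Fix smooth non-negative radial functions $\psi$ and $\chi\not\equiv0$, supported in $\{1\le|x|\le2\}$, with $\int\psi=1$ and $\chi+|\nabla\chi|\le\psi$. Put $\psi_r(x)=r^{-N}\psi(x/r)$, and define $\chi_r$ in the same way. Let

$$A(r)=\int\psi_r\,D^2u,\qquad\sigma(r)=\min_{|\xi|=1}|A(r)\xi|,\qquad r_1=1/8 .$$

*1st Step: proof of (5).* Let $v=u-\frac12x\cdot A_0x$. By the divergence theorem, the mean of $\Delta v$ on $B_1$ has modulus at most $N\varepsilon$. Hence $|\Delta v|\le(N+1)\varepsilon$. By the interior Calderón–Zygmund estimates, the $L^1$ norm and the BMO seminorm of $D^2v$ on $B_{1/2}$ are at most $C\varepsilon$. The John–Nirenberg inequality then gives

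$$r^{-N}\int_{B_{4r}}|D^2u-A(r)|^{2N}\le(C\varepsilon)^{2N}.$$

Now (5) follows from Morrey's inequality and $\nabla u(0)=0$. We also have $|A(r_1)-A_0|\le C\varepsilon$, so $\sigma(r_1)\ge1-C\varepsilon$.

It remains to prove that $\sigma\ge1/2$. If this is false, there is $r_0\in\,]0,r_1[$ with $\sigma(r_0)=1/2$ and $\sigma\ge1/2$ on $[r_0,r_1]$. In the rest of the proof, $r\in[r_0,r_1]$. Let $g_n$ be mollifications of $g$, and consider the *non-negative* measures

$$d\mu=g_n'(u)\,dx .$$

We write $o(1)$ for terms tending to $0$ as $n\to\infty$, uniformly in $r$. We take $n$ so large that $|g_n(u)-g(u(0))|\le2\varepsilon$ in $B_1$.

*2nd Step: the mass of a shell.* Let $S$ be the sign of the symmetric matrix $A(r)$. By (5), if $\varepsilon_0$ is small,

$$Sx\cdot\nabla u\ge\tfrac12|x|^2-C\varepsilon r|x|\ge r^2/16\qquad\text{for }r/2\le|x|\le4r .$$

Let $\zeta\geq0$ be supported in this shell, equal to $1$ for $r\le|x|\le2r$, with $\zeta+r|\nabla\zeta|\le C$. Then

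$$\frac{r^2}{16}\int\zeta\,d\mu\le\int\zeta\,Sx\cdot\nabla[g_n(u)]=-\int\big(g_n(u)-g(u(0))\big)\operatorname{div}(\zeta Sx)\le C\varepsilon r^N .$$

Therefore

$$\mu(\{r\le|x|\le2r\})\le C\varepsilon r^{N-2}.\tag{6}$$

*3rd Step: the variation of $\sigma$.* Since $\psi_r$ is radial, $x\psi_r=\nabla\Theta$ for a smooth $\Theta$ supported in $\overline B_{2r}$. Moreover $r\,\partial_r\psi_r=-\operatorname{div}(x\psi_r)=-\Delta\Theta$. Integrating by parts,

$$-rA_{ij}'(r)=\int\partial_{ij}\Theta\,\Delta u=-\int\partial_{ij}\Theta\,g_n(u)+o(1)=\int\psi_r\,x_i\,\partial_ju\,d\mu+o(1).$$

The function $\sigma$ is Lipschitz on $[r_0,r_1]$. Fix an interior point $r$ at which it is differentiable. Choose orthonormal coordinates in which $A(r)=\operatorname{diag}(a_1,\dots,a_N)$ and $|a_1|=\sigma(r)$. The non-negative function $t\mapsto|A(t)e_1|-\sigma(t)$ vanishes at $r$, so $\sigma'(r)=\operatorname{sgn}(a_1)A'_{11}(r)$. By (5),

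$$-r\sigma'(r)\ge\frac12\int x_1^2\psi_r\,d\mu-C\varepsilon r^2\int\psi_r\,d\mu+o(1).\tag{7}$$

*4th Step: $\mu$ does not concentrate near $\{x_1=0\}$.* For $j\ne1$ let $\zeta=x_1x_j\chi_r$. We have

$$\int(\partial_ju\,\partial_1\zeta-\partial_1u\,\partial_j\zeta)\,d\mu=\int\big(\partial_j[g_n(u)]\,\partial_1\zeta-\partial_1[g_n(u)]\,\partial_j\zeta\big)=0 .$$

Use (5) and $|\nabla\zeta|\le Cr\psi_r$, and divide by $a_j$. Since $|a_j|\ge|a_1|\ge1/2$, we obtain

$$\int x_j\partial_1\zeta\,d\mu\le\int|x_1\partial_j\zeta|\,d\mu+C\varepsilon r^2\int\psi_r\,d\mu .$$

As $\chi_r$ is radial, $|\partial_1\chi_r|\le|x_1|\psi_r/r^2$. Hence

$$x_j\partial_1\zeta\ge x_j^2\chi_r-4x_1^2\psi_r,\qquad|x_1\partial_j\zeta|\le3x_1^2\psi_r .$$

Sum over $j\neq1$ and add $\int x_1^2\chi_r\,d\mu$ to both sides. Since $|x|\ge r$ on the support of $\chi_r$,

$$r^2\int\chi_r\,d\mu\le C\int x_1^2\psi_r\,d\mu+C\varepsilon r^2\int\psi_r\,d\mu .$$

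Together with (7), this gives, for almost every $r$,

$$-r\sigma'(r)\ge r^2\int(c\chi_r-C\varepsilon\psi_r)\,d\mu+o(1).\tag{8}$$

*5th Step: integration over the scales.* Integrate (8) on $[r_0,r_1]$ with respect to $dr/r$. By Fubini's theorem,

$$\sigma(r_0)-\sigma(r_1)\ge\int W\,d\mu+o(1),\qquad W(x)=\int_{r_0}^{r_1}\big(c\chi_r(x)-C\varepsilon\psi_r(x)\big)\,r\,dr .$$

If $2r_0\le|x|\le r_1$, the last integral equals the one over $]0,+\infty[$. By scaling it has the form $(c'-C'\varepsilon)|x|^{2-N}$, with $c',C'>0$ depending only on $N$. So it is non-negative when $\varepsilon_0$ is small.

On the shells $r_0\le|x|\le2r_0$ and $r_1\le|x|\le2r_1$ we have $W\ge-C\varepsilon|x|^{2-N}$. At all remaining points $W=0$. By (6), $\int W\,d\mu\ge-C\varepsilon^2$. Letting $n\to\infty$, we find $\sigma(r_0)\ge1-C\varepsilon>1/2$, a contradiction. ∎

**Lemma 5** *Let $u$ be as in Lemma 4, with $\varepsilon_0$ small enough. For every bounded non-decreasing $k:\mathbb R\to\mathbb R$, and all Lipschitz functions $w,\phi$ with compact support in $\mathbb R^N$,*

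$$\int_{B_{1/4}}|k(u+w)-k(u)|\,|\phi|\le C\,(\operatorname{osc}k)\,\|\nabla w\|_2\,\|\nabla\phi\|_2 .$$

**Proof** Fix $r=2^{-j}$ with $j\ge3$, and use orthonormal coordinates in which $A(r)$ is diagonal. The shell $r\le|x|\le2r$ is covered by the $2N$ cylinders

$$\Big\{\,r/\sqrt N\le\pm x_i\le2r,\quad\sum_{l\ne i}x_l^2\le4r^2\Big\},$$

which lie in $\{r/\sqrt N\le|x|\le3r\}$. By (5), $|\partial_iu|\ge r/(4\sqrt N)$ on such a cylinder.

Let $\ell$ be a segment crossing the cylinder in the direction $e_i$, and put $m=\max_\ell|w|$. Since $k$ is monotone, the change of variable $t=u$ on $\ell$ gives

$$\int_\ell|k(u+w)-k(u)|\le\frac{4\sqrt N}r\int_{\mathbb R}\big(k(t+m)-k(t-m)\big)\,dt=\frac{8\sqrt N}r\,m\operatorname{osc}k .$$

The length of $\ell$ is between $r$ and $2r$. So, for almost every $\ell$,

$$m^2\le Cr\int_\ell E(w),\qquad E(w):=|\nabla w|^2+\frac{w^2}{|x|^2},$$

and the same holds for $\phi$. Consequently

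$$\int_\ell|k(u+w)-k(u)|\,|\phi|\le C(\operatorname{osc}k)\Big(\int_\ell E(w)\Big)^{1/2}\Big(\int_\ell E(\phi)\Big)^{1/2}.$$

Integrate over the segments and sum over the cylinders and over $j$. The cylinders have bounded overlap, so the Cauchy–Schwarz inequality gives the bound $C(\operatorname{osc}k)(\int E(w))^{1/2}(\int E(\phi))^{1/2}$. Since $N\ge3$, Hardy's inequality $\int E(w)\le C\int|\nabla w|^2$ completes the proof. ∎

**Lemma 6** *Let $N\ge3$, and let $g:\mathbb R\to\,]0,+\infty[$ be smooth, bounded and non-decreasing, with $\sup g\le\frac N2\inf g$. Let $U_\alpha(r)$ be the radial solution of $-\Delta U=g(U)$ in $\mathbb R^N$ with $U_\alpha(0)=\alpha$. If $\alpha<\beta$, then $r^{N-2}(U_\beta(r)-U_\alpha(r))$ is non-decreasing in $r$.*

**Proof** Put $U=U_\alpha$, $w=\partial_\alpha U_\alpha$ and $p=-NU'/r$. It is enough to prove that $r^{N-2}w$ is non-decreasing.

The value $p(r)$ is the mean of $g(U)$ on $B_r$. So $p$ is positive and non-increasing, and $p(0)=g(\alpha)$. Also $w(0)=1$. Differentiating the equation, we get

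$$w''+\frac{N-1}rw'+g'(U)w=0,\qquad p''+\frac{N+1}rp'+g'(U)p=0 .$$

Let $[0,R[$ be the largest interval on which $w>0$. On it,

$$\big(r^{N-1}(w'p-wp')\big)'=2r^{N-2}wp'\le0,$$

and therefore $w\le p/g(\alpha)$. The function $a=(N-2)w+rw'$ satisfies

$$a'=-rg'(U)w\ge-\frac{rg'(U)p}{g(\alpha)}=\frac N{g(\alpha)}\,[g(U)]' .$$

Since $a(0)=N-2$, it follows that $a\ge Ng(U)/g(\alpha)-2\ge0$. Thus $(r^{N-2}w)'=r^{N-3}a\ge0$ on $]0,R[$, which also forces $R=+\infty$. ∎

The last lemma is a transversality argument of the kind used in [8, 16, 18]. We include it because we need non-degeneracy and the Morse property together.

**Lemma 7** *Let $N\ge2$ and let $f_0\in\mathcal P$ be smooth. The embeddings $e$ for which all solutions of $(P_{f_0})$ on $e(\Omega)$ are non-degenerate and Morse form an open dense set.*

**Proof** By the Schauder estimates, the solutions on domains close to a given one, pulled back to it, are precompact in $C^2$. By Hopf's lemma, they have no critical points near the boundary. This gives openness. For density, it is enough to approximate the identity.

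Given smooth vector fields $V_1,\dots,V_m$, put $e_t=\mathrm{id}+\sum t_iV_i$ for small $t\in\mathbb R^m$, and

$$H(t,v)=[\Delta(v\circ e_t^{-1})]\circ e_t+f_0(v).$$

Here $v\in C^{2,1/2}(\overline\Omega)$ vanishes on $\partial\Omega$, and $H$ is a smooth map into $C^{0,1/2}(\overline\Omega)$. If $u$ solves $(P_{f_0})$ and $L=\Delta+f_0'(u)$, then

$$DH(0,u)(t,v)=L(v-V\cdot\nabla u),\qquad V=\sum t_iV_i .$$

By Hopf's lemma, a suitable choice of $V$ gives $V\cdot\nabla u$ any prescribed smooth boundary values.

*1st Step: non-degeneracy.* Let $\phi\in X$ satisfy $L\phi=0$ and be orthogonal to $L(V\cdot\nabla u)$ for all $V$. By Green's formula $\partial_\nu\phi=0$ on $\partial\Omega$, so $\phi=0$ by unique continuation. Hence finitely many fields make $DH(0,u)$ surjective. By compactness, one finite family makes $DH$ surjective at all zeros of $H$ with $t$ small.

These zeros form a $\sigma$-compact smooth manifold of dimension $m$. By Sard's theorem, its projection $(t,v)\mapsto t$ has arbitrarily small regular values. For such $t$, all solutions on $e_t(\Omega)$ are non-degenerate.

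*2nd Step: the Morse property.* We may now assume that all solutions on $\Omega$ are non-degenerate, hence finite in number. For any finite family of fields and small $t$, the zeros of $H(t,\cdot)$ are the smooth, non-degenerate continuations $v_t$ of these solutions.

We use only fields vanishing near the critical points of these solutions. Near such a critical point $x$ of $u=v_0$, the derivative of $v_t$ at $t=0$ in the direction $V$ is the solution $z$ of $Lz=0$ with $z=-V\cdot\nabla u$ on $\partial\Omega$.

As $V$ varies, $\nabla z(x)$ takes every value in $\mathbb R^N$. Indeed, suppose that $\xi\cdot\nabla z(x)=0$ for all $V$, and let $\Gamma$ be the Green function of $L$. Then $y\mapsto\xi\cdot\nabla_x\Gamma(x,y)$ has zero Cauchy data on $\partial\Omega$, so it vanishes on the connected set $\Omega\setminus\{x\}$. Its singularity at $x$ forces $\xi=0$.

By compactness, finitely many fields make each of the $C^1$ maps $(t,x)\mapsto\nabla v_t(x)$ a submersion at all its zeros with $t$ small. Apply Sard's theorem to the projections of these $m$-dimensional zero sets onto $\mathbb R^m$. We obtain arbitrarily small $t$ for which every $v_t$ is Morse. ∎

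## 3. PROOFS OF THE THEOREMS

**Proof of Theorem 3**

Put $L=\Delta+f_0'(u_0)$. Let $u,v$ solve $(P_f)$, and assume that

$$\|f-f_0\|_\infty\le\eta,\qquad\|u-u_0\|_{C^1}\le\eta,\qquad\|v-u_0\|_{C^1}\le\eta .$$

For $w=v-u$, extended by zero, we have

$$-Lw=R:=f(v)-f(u)-f_0'(u_0)w .$$

We claim that, given $\delta>0$, if $\eta$ is small then

$$\Big|\int_\Omega R\,\phi\Big|\le\delta\,\|\nabla w\|_2\|\nabla\phi\|_2\qquad\text{for all }\phi\in C_c^\infty(\Omega).\tag{9}$$

We first choose a small radius $\rho$, and then $\eta\le\rho^2$ small in terms of $\rho$. The constants $C$ depend only on $\Omega,f_0,u_0$, while $C_\rho$ may also depend on $\rho$.

*1st Step: near the critical points.* The function $u_0$ has finitely many critical points $z_i$, all in $\Omega$. Let $\kappa>0$ be the least modulus of an eigenvalue of the matrices $D^2u_0(z_i)$. By the Brouwer degree, if $\eta$ is small, $u$ has a critical point $y_i$ with $|y_i-z_i|\le\rho/16$. Put

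$$\tilde u(x)=\frac{u(y_i+\rho x)}{\kappa\rho^2},\qquad g(t)=\frac{f(\kappa\rho^2t)}\kappa,\qquad A_0=\frac{D^2u_0(z_i)}\kappa .$$

Then $-\Delta\tilde u=g(\tilde u)$ in $B_1$ and $\nabla\tilde u(0)=0$. Moreover,

$$\operatorname*{osc}_{B_1}g(\tilde u)\le C(\rho+\eta)\le C\rho,\qquad|\nabla\tilde u-A_0x|\le C(\rho+\eta/\rho)\le C\rho .$$

So Lemmas 4 and 5 apply to $\tilde u$ when $\rho$ is small.

Let $J$ be the smallest closed interval containing the values of $u$ and $v$ on $B_\rho(y_i)$. Let $k$ agree with $f$ on $J$ and be constant on each side of $J$, so that $k$ is continuous and $\operatorname{osc}k\le C\rho$. Lemma 5, after rescaling, gives

$$\int_{B_{\rho/8}(z_i)}|f(v)-f(u)|\,|\phi|\le C\rho\,\|\nabla w\|_2\|\nabla\phi\|_2 .$$

By Hardy's inequality, the integral of $|f_0'(u_0)w\phi|$ on the same ball is at most $C\rho^2\|\nabla w\|_2\|\nabla\phi\|_2$.

*2nd Step: away from the critical points.* Let $\zeta$ be smooth, with $0\le\zeta\le1$, equal to $1$ outside the balls $B_{\rho/8}(z_i)$ and to $0$ near the points $z_i$. The functions $u_t=u+tw$, $0\le t\le1$, are bounded in $W^{2,N}(\Omega)$. If $\eta$ is small, $|\nabla u_t|\ge1/C_\rho$ on the support of $\zeta$. For bounded $k\in C^1(\mathbb R)$, we have

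$$\int_\Omega\zeta\,(k(v)-k(u))\,\phi=-\int_0^1\!\!\int_\Omega k(u_t)\operatorname{div}\Big(\zeta w\phi\,\frac{\nabla u_t}{|\nabla u_t|^2}\Big)\,dx\,dt .$$

By the Sobolev inequality, $\|w\phi\|_{N/(N-2)}\le C\|\nabla w\|_2\|\nabla\phi\|_2$. So the right-hand side has modulus at most $C_\rho\|k\|_\infty\|\nabla w\|_2\|\nabla\phi\|_2$. By approximation, this bound holds for the continuous function $k=f-f_0$. Finally,

$$|f_0(v)-f_0(u)-f_0'(u_0)w|\le C\eta|w| .$$

Write $R=(1-\zeta)R+\zeta R$. The two steps give (9) with the constant $C\rho+C_\rho\eta$, which proves the claim.

*3rd Step: conclusion.* Since $u_0$ is non-degenerate, $\|\nabla w\|_2\le C\|Lw\|_{H^{-1}}$. Taking $\delta$ small in (9), we get $w=0$. This is the uniqueness assertion.

As for existence, $u_0$ is an isolated fixed point of the compact map $T_{f_0}$ on $C^1_0(\overline\Omega)$, with Leray–Schauder index $\pm1$. Also $\|T_fu-T_{f_0}u\|_{C^1}\le C\|f-f_0\|_\infty$ for all $u$. So $T_f$ has a fixed point within $\eta$ of $u_0$ when $f$ is close to $f_0$.

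The last assertion follows by compactness. The solutions of $(P_{f_0})$, being isolated, are finite in number, and for $f$ close to $f_0$ every solution of $(P_f)$ lies within $\eta$ of one of them. ∎

**Proof of Theorem 1**

(i) Apply Lemma 2 with $f\equiv1$, $s=1$ and $\beta=K-1$, and then Lemma 1(a).

(ii) The only solution of $(P_1)$ is $\tau$, which is non-degenerate and Morse. By Theorem 3, there is $K>1$ such that $(P_g)$ has exactly one solution whenever $g\in\mathcal P$ and $1\le g\le K$.

Let $\sup f\le K\inf f$ and $\lambda>0$. Then $u$ solves $(P_{\lambda f})$ if and only if $u/(\lambda f(0))$ solves $(P_g)$, where

$$g(t)=\frac{f(\lambda f(0)t)}{f(0)}\in[1,K].$$

So the solution is unique, and Lemma 1(c) gives the minimax equality.

(iii) By scaling, we may assume that $\Omega=B_1$ and $\lambda=1$. Monotone iteration [1] gives a minimal solution $\underline u$ and a maximal solution $\overline u$, both radial. Suppose that they differ. Then $d=\overline u(0)-\underline u(0)>0$ by the strong maximum principle.

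Let $g_n$ be mollifications of $f$. They satisfy the hypotheses of Lemma 6, and $(1-\varepsilon_n)g_n\le f\le(1+\varepsilon_n)g_n$ for some $\varepsilon_n\to0$. The minimal solution for $(1-\varepsilon_n)g_n$ lies below $\underline u$, and the maximal solution for $(1+\varepsilon_n)g_n$ lies above $\overline u$. In the notation of Lemma 6 for $g_n$, these two solutions are

$$U_{\alpha_n}(\sqrt{1-\varepsilon_n}\,r)\quad\text{and}\quad U_{\beta_n}(\sqrt{1+\varepsilon_n}\,r),\qquad\text{with }\beta_n-\alpha_n\ge d .$$

Put $W_n=U_{\beta_n}-U_{\alpha_n}$. We have $|U_\alpha'(r)|\le r\sup f/N$ for all $\alpha$. Hence $W_n(1)\to0$, while $W_n(r_*)\ge d/2$ for some $r_*\in\,]0,1[$ independent of $n$. But Lemma 6 gives $W_n(1)\ge r_*^{N-2}d/2$, a contradiction. So the solution is unique, and Lemma 1(c) applies again. ∎

**Proof of Theorem 2**

We begin with an observation. If $\mathcal O\subset\mathcal P$ is open and dense, the typical $f$ satisfies $qf\in\mathcal O$ for all positive rationals $q$. For such $f$,

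$$\{\lambda>0:\lambda f\in\mathcal O\}\ \text{ is open and dense in }]0,+\infty[.\tag{10}$$

(i) Since $N\le2$, Lemma 2 applies with every $\beta>0$. So, for each $s>0$, the functions omitting $s$ form an open dense set. The assertions on (1) and on absolute minima follow from Lemma 1(a) and (b).

Let $\mathcal A$ be the set of $f$ for which $(P_f)$ has $2^{\aleph_0}$ solutions, infinitely many of them local minima of $\Phi+\Psi$. By (10), applied to countably many open dense sets, it is enough to prove that $\mathcal A$ is residual.

We use the Banach–Mazur game, in which two players alternately choose decreasing non-empty open subsets of $\mathcal P$. A set is residual if the second player can force the intersection to be contained in it [9, Theorem 8.33]; see also [13].

The second player arranges that, after his move number $n=0,1,\dots$, there are $2^n$ pairwise disjoint order intervals which are traps for every $f$ in his open set. For $n=0$ this is possible, since every $f$ has a trap and traps persist under small perturbations. At the next move he starts from a function in the set offered to him and applies Lemma 3 to each of the $2^n$ traps in turn. Each time he takes $\varepsilon$ so small that he stays in that set and all the traps found so far persist. He then plays a small neighbourhood of the last function obtained. In this way each trap contains two disjoint traps of the next generation.

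Let $f$ belong to all the chosen sets. Along each branch of this binary tree of traps, the solutions of $(P_f)$ contained in the successive traps form a decreasing sequence of non-empty compact sets. So each branch gives a solution, and different branches give different solutions. Each trap also contains a local minimum, so there are at least $2^n$ local minima for every $n$. Thus $f\in\mathcal A$.

(ii) Choose a dense sequence $(f_j)$ of smooth elements of $\mathcal P$, with $f_1\equiv1$. By Lemma 7, on the typical domain all solutions of all the problems $(P_{f_j})$ are non-degenerate and Morse.

In particular $\tau$ is Morse. By Theorem 1(ii), (1) fails for every concave $h$ on the non-empty open set $\{f:\sup f<K\inf f\}$. By Theorem 3, each $f_j$ has an open neighbourhood on which the number of solutions is finite and constant. The union $\mathcal O$ of these neighbourhoods is open and dense, and (10) gives the last assertion. ∎

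**Remark** The Morse hypothesis cannot simply be removed from Theorem 1(ii). On a spherical shell, $\tau$ attains its maximum on a sphere. Repeat the proof of Lemma 3 with $f\equiv1$ and $u=\tau$, replacing $B_\rho(x_0)$ by the $\rho$-neighbourhood of that sphere. On this neighbourhood $z\ge c\rho$, as in dimension one. So, in every dimension, there are $g\in\mathcal P$ arbitrarily close to $1$ for which $(P_g)$ has at least two solutions on the shell. Background on the elliptic estimates used above can be found in [7].
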